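# THE WORST-CASE ERROR OF LEAST SQUARES POLICY EVALUATION: A TWO-THIRDS POWER LAW IN THE STEPSIZE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the λ-least-squares policy evaluation method of Nedić and Bertsekas, with discount factor $\alpha$, parameter $\lambda\in[0,1)$, and regularization $\delta>0$. The method is known to converge on each fixed problem, and we ask what it guarantees uniformly over problems. We allow any finite numbers of states and features, with costs and feature norms bounded by 1. For a class of regularly diminishing stepsizes $\gamma_t$, we show that the worst-case error after $T$ transitions is
$$\exp\Big((\kappa+o(1))\sum_{t<T}\gamma_t^{2/3}\Big),\qquad \kappa^3=\frac{1}{32\,\delta}\left(\frac{\alpha(1-\lambda)}{1-\alpha^2\lambda^2}\right)^2 .$$
The upper bound holds on every trajectory. The lower bound is attained with high probability on noise-free, on-policy problems that depend on $T$. The instability is caused by stepsizes that are too small. For a constant stepsize $\gamma\le1$ and $\delta\ge1$, the worst-case error grows exponentially when $\delta\gamma$ is small, and at most linearly when $\delta\gamma$ is large.

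## 1. INTRODUCTION

In this paper, we determine how large the error of a least squares temporal difference method can become before the method converges. The setting is a Markov chain with finitely many states, transition matrix $P$, transition costs $g(i,j)$, and discount factor $\alpha\in(0,1)$. The cost-to-go
$$J(i)=E\Big[\sum_{t=0}^\infty\alpha^tg(i_t,i_{t+1})\ \Big|\ i_0=i\Big]$$
is to be approximated by $\phi(i)'r$, where $\phi(i)\in\Re^K$ is a feature vector. The data consist of one simulated trajectory.

Nedić and Bertsekas [NeB03] introduced the λ-least-squares policy evaluation method (λ-LSPE) for this task. They proved its convergence with probability 1 under the diminishing stepsize conditions used by Tsitsiklis and Van Roy [TsV97] for Sutton's TD(λ) [Sut88]. They also suggested starting with a unit stepsize and reducing it slowly. Bertsekas, Borkar, and Nedić [BBN04] later proved convergence for a range of constant stepsizes that includes 1, and Yu and Bertsekas [YuB09] showed that the constant stepsize method has the asymptotic rate of LSTD(λ).

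These results concern the limit on a fixed problem. Finite-time bounds are available for projected TD(λ) (Bhandari, Russo, and Singal [BRS18]) and for LSTD(λ) (Tagorti and Scherrer [TaS14]). For λ-LSPE, the closest work is that of Chandak, Borkar, and Dolhare [CBD21]. Their concentration bound applies from some time onward and involves the size of the iterate at that time, which they estimate by Gronwall's inequality. Growing pathwise estimates are also the starting point of Chen, Maguluri, and Zubeldia [CMZ23] for general stochastic approximation. Such arguments give bounds of the form $\exp(C\sum_t\gamma_t)$, which are polynomial when $\gamma_t$ is of order $1/t$.

We show that no polynomial bound holds for λ-LSPE uniformly over problems, and we find what replaces it. For $\lambda<1$ and regularly diminishing stepsizes, the logarithm of the worst-case error is asymptotic to an explicit constant times $\sum_{t<T}\gamma_t^{2/3}$. Exponential amplification of errors is known in offline policy evaluation, where the sampling distribution differs from that of the policy (Wang, Foster, and Kakade [WFK21]). In our examples, the data are a trajectory of the chain being evaluated, and the features represent $J$ exactly.

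We also identify the cause. With a unit stepsize and a large enough $\delta$, the error in the weights on a noise-free problem never more than doubles, in any dimension and on any trajectory. With the same $\delta$ and a regularly diminishing stepsize, its worst case grows faster than every polynomial. Thus reducing the stepsize destroys a guarantee that the unit stepsize has. We show that TD(λ) has no such defect when its stepsizes are nonincreasing and square summable.

Section 2 states the result for diminishing stepsizes, and Section 3 treats constant stepsizes and TD(λ). The upper and lower bounds are proved in Sections 4 and 5, and the stability results in Section 6.

## 2. THE λ-LSPE METHOD WITH A DIMINISHING STEPSIZE

Vectors are columns, a prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. We write $\phi_t=\phi(i_t)$ and $\theta=\alpha\lambda$. The method, given in Eqs. (2.7)-(2.9) of [NeB03], is
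$$r_{t+1}=r_t+\gamma_tB_t^{-1}(A_tr_t+b_t),\tag{2.1}$$
where, for a fixed $\delta>0$ and with $z_t=\sum_{m=0}^t\theta^{t-m}\phi_m$,
$$B_t=\delta I+\sum_{m=0}^t\phi_m\phi_m',\qquad A_t=\sum_{m=0}^tz_m(\alpha\phi_{m+1}-\phi_m)',\qquad b_t=\sum_{m=0}^tz_m\,g(i_m,i_{m+1}).\tag{2.2}$$

### 2.1 The Worst-Case Error

A *problem* consists of a finite chain, an initial distribution, costs, and features that satisfy the following assumption.

**Assumption 2.1:**

(a) The chain is irreducible and aperiodic, and the matrix $\Phi$ with rows $\phi(i)'$ has full column rank.

(b) We have $\|\phi(i)\|\le1$ and $|g(i,j)|\le1$ for all $i,j$.

Part (a) is the assumption of [NeB03], and part (b) fixes the scale. Let $\pi$ be the steady-state distribution, and let $\|v\|_D^2=\sum_i\pi(i)v(i)^2$. Let $r^*$ be the TD(λ) fixed point, which is the limit in the convergence theorem of [NeB03]. By [TsV97],
$$\|\Phi r^*-J\|_D\le\frac{1-\theta}{1-\alpha}\min_r\|\Phi r-J\|_D,\qquad\text{so that}\qquad\|\Phi r^*\|_D\le\frac2{(1-\alpha)^2}.\tag{2.3}$$
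We call a problem *noise-free* if, for some $\bar r$, we have $g(i,j)=(\phi(i)-\alpha\phi(j))'\bar r$ for all $i,j$. In this case $J=\Phi\bar r$ and $r^*=\bar r$.

We fix $\alpha$, $\lambda$, $\delta$, and the stepsizes. The worst-case error is
$$\mathcal E_T=\sup E\big[\|\Phi(r_T-r^*)\|_D\big],$$
where $r_0=0$ and the supremum is over all problems, with any numbers of states and features.

**Assumption 2.2:** The stepsizes are deterministic, positive, and nonincreasing, with
$$\gamma_t\to0,\qquad \gamma_{t+1}^{-2/3}-\gamma_t^{-2/3}\to0.$$

This assumption covers $\gamma_t=\gamma/(t+1)^s$ for all $\gamma>0$ and $0<s<3/2$. In particular, it covers the exponents $1/2<s\le1$ allowed in [NeB03]. Define
$$\beta=\frac{\alpha(1-\lambda)}{1-\alpha^2\lambda^2},\qquad\kappa=\Big(\frac{\beta^2}{32\,\delta}\Big)^{1/3},\qquad S_T=\kappa\sum_{t=0}^{T-1}\gamma_t^{2/3}.$$

**Proposition 2.1:** Let $\lambda\in[0,1)$, let $\delta>0$, and let Assumption 2.2 hold. Then
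$$\lim_{T\to\infty}\frac{\log\mathcal E_T}{S_T}=1.$$
More precisely, let $r_0=0$ and $\epsilon\in(0,1)$. There is a constant $C_\epsilon$, independent of $T$, such that for all sufficiently large $T$:

(a) For every problem and every trajectory, $\|\Phi(r_T-r^*)\|_D\le e^{(1+\epsilon)S_T}$.

(b) There is a noise-free problem with $\|r^*\|=1/2$, at most $2T$ states, and at most $C_\epsilon S_T$ features, for which $\|\Phi(r_T-r^*)\|_D\ge e^{(1-\epsilon)S_T}$ with probability at least $1-1/T$.

For $\gamma_t=\gamma/(t+1)$, this gives $\log\mathcal E_T\sim3\kappa\gamma^{2/3}T^{1/3}$. For $1<s<3/2$, the worst-case error is unbounded even though the stepsizes have a finite sum. The problem in part (b) depends on $T$, so there is no conflict with convergence on each fixed problem.

### 2.2 Interpretation

The following informal argument explains the exponent. Suppose that $\ell$ consecutive feature vectors are aligned, up to sign, with a unit error vector. Their temporal differences form a vector of norm about $\sqrt\ell$. A regularized least squares fit can turn this vector into a weight correction of norm about $\sqrt{\ell/\delta}$, in a direction that the data barely determine.

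The method reuses the same data at every step, so $\ell$ steps move the weights by about $\gamma\ell\sqrt{\ell/\delta}$. This is of order 1 when $\ell\approx(\delta/\gamma^2)^{1/3}$, and the process can then be repeated in a new direction. The contraction on which convergence rests needs about $1/\gamma$ steps to act. It comes too late when $\ell\ll1/\gamma$, that is, when $\delta\gamma\ll1$.

## 3. CONSTANT STEPSIZES AND THE TD(λ) METHOD

The next result confirms the threshold just described. For any vector $\bar r$, let
$$\bar g=\max_{i,j}\big|g(i,j)+(\alpha\phi(j)-\phi(i))'\bar r\big|.$$
We have $\bar g\le1$ when $\bar r=0$, and $\bar g=0$ when the problem is noise-free and $\bar r=r^*$.

**Proposition 3.1:** Let $\lambda\in[0,1)$, $\delta\ge1$, and $\gamma_t\equiv\gamma\in(0,1]$.

(a) For every $\epsilon\in(0,1)$, there is $c_\epsilon>0$, depending only on $\epsilon,\alpha,\lambda$, such that $\delta\gamma\le c_\epsilon$ implies
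$$(1-\epsilon)\kappa\gamma^{2/3}\le\liminf_{T\to\infty}\frac{\log\mathcal E_T}{T}\le\limsup_{T\to\infty}\frac{\log\mathcal E_T}{T}\le(1+\epsilon)\kappa\gamma^{2/3}.$$

(b) There are $C^*$ and $C$, depending only on $\alpha,\lambda$, such that $\delta\gamma\ge C^*$ implies
$$\|r_T-\bar r\|\le2\|r_0-\bar r\|+C\bar gT$$
for every problem, every trajectory, and all $r_0,\bar r,T$. In particular, $\mathcal E_T=O(T)$.

For comparison, consider the TD(λ) iteration
$$r_{t+1}=r_t+\gamma_tz_t\big(g(i_t,i_{t+1})+(\alpha\phi_{t+1}-\phi_t)'r_t\big).$$
The following elementary bound is in the spirit of the worst-case analysis of Schapire and Warmuth [ScW96].

**Proposition 3.2:** Let $\lambda\in[0,1]$, and let the stepsizes be positive and nonincreasing with $\sum_t\gamma_t^2<\infty$. There is $C$, depending only on $\alpha$, $\lambda$, and the stepsizes, such that TD(λ) satisfies
$$\|r_T-\bar r\|\le C\Big(\|r_0-\bar r\|+\bar g\sum_{t<T}\gamma_t\Big)$$
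for every problem, every trajectory, and all $r_0,\bar r,T$.

Thus, on the problems of Proposition 2.1(b), TD(λ) with the same stepsizes has uniformly bounded error whenever these stepsizes are square summable.

## 4. PROOF OF THE UPPER BOUNDS

In this section, we prove Proposition 2.1(a) and the upper bound of Proposition 3.1(a). The proof has two steps. We first show that the directions in which the weights can move quickly are almost orthogonal to the directions in which recent data have accumulated. We then use this fact to construct a Lyapunov function.

From now on, $C$ and $c$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $\alpha$, $\lambda$, and $\min\{\delta,1\}$. For symmetric matrices, $H\preceq G$ means that $G-H$ is positive semidefinite.

We begin with a matrix form of the method. Let $X_t$ have rows $\phi_0',\dots,\phi_t'$, and let $G_t=X_t'X_t$. Let $S$ be the shift on $\Re^{t+1}$ given by $S(x_0,\dots,x_t)'=(x_1,\dots,x_t,0)'$. Exchanging the sums in Eq. (2.2) gives
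$$A_tr+b_t=X_t'\big(-NX_tr+(\phi_{t+1}'r)\,w+f\big),\tag{4.1}$$
where
$$N=(I-\theta S)^{-1}(I-\alpha S),\qquad w=\alpha(\theta^t,\dots,\theta,1)',$$
and $f$ is $(I-\theta S)^{-1}$ applied to the vector of observed costs. Hence $\|w\|\le C$ and $\|f\|\le C\sqrt{t+1}\max|g|$. By comparing coefficients, we obtain
$$N=aI+\beta U,\qquad a=\frac{1-\alpha\theta}{1-\theta^2},\qquad U=(\theta I-S)(I-\theta S)^{-1}.\tag{4.2}$$
We have $\|U\|\le1$, because
$$\|(I-\theta S)y\|^2-\|(\theta I-S)y\|^2=(1-\theta^2)(\|y\|^2-\|Sy\|^2)\ge0.$$
Also $0\le\beta<a\le1$, so $\|N\|\le2$. The singular value decomposition of $X_t$ shows that
$$\|B_t^{-1}X_t'\|\le\frac1{2\sqrt\delta},\qquad\|X_tB_t^{-1}X_t'\|\le1,\qquad\|B_t^{-1}G_t\|\le1.\tag{4.3}$$
Finally, we set
$$\mu_t=2\kappa\gamma_t^{2/3},\qquad\text{so that}\qquad\gamma_t\beta=2\sqrt\delta\,\mu_t^{3/2},\qquad S_T=\tfrac12\sum_{t<T}\mu_t.\tag{4.4}$$

**Lemma 4.1:** If $0\preceq\Gamma\preceq G$ and $\Gamma\preceq\tau I$ with $\tau>0$, then
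$$4\delta\,G(\delta I+G)^{-2}+\Gamma/\tau\preceq\big(1+2\sqrt{\delta/\tau}\big)I.$$

**Proof:** Let $s=2\sqrt{\delta\tau}$. For $x\ge0$, both $4\delta x$ and $x^2$ are at most $(\delta+x)^2$. Hence $4\delta x(s+x)\le(s+4\delta)(\delta+x)^2$, which gives
$$4\delta\,G(\delta I+G)^{-2}\preceq(1+4\delta/s)\,s(sI+G)^{-1}.$$
Since $\Gamma\preceq\tau I$, and since inversion reverses the order of positive definite matrices,
$$\Gamma/\tau\preceq(1+s/\tau)\big(I-s(sI+\Gamma)^{-1}\big)\preceq(1+s/\tau)\big(I-s(sI+G)^{-1}\big).$$
We add the two relations and use $4\delta/s=s/\tau=2\sqrt{\delta/\tau}$. **Q.E.D.**

**Lemma 4.2:** Let $\lambda<1$, $r_0=0$, and $\varepsilon_t=\delta\mu_t$. Suppose that for $t\ge t_0$, the stepsizes are nonincreasing, $\gamma_t\le1$, and $\varepsilon_t\le\min\{\delta,1\}^{3/2}$. Then on every trajectory of every problem,
$$\|r_T\|\le C'\,T^{3/2}\exp\Big(\tfrac12\sum_{t=t_0}^{T-1}\mu_t\big(1+C\varepsilon_t^{1/3}\big)\Big),\qquad\forall\ T>t_0,$$
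where $C'$ does not depend on the problem, the trajectory, or $T$.

**Proof:** We use a delayed version $H_t$ of $G_t$. Let $\tau_t=\delta\varepsilon_t^{-2/3}$, which is nondecreasing and at least 1. Define
$$H_{t_0}=G_{t_0},\qquad\Gamma_t=G_t-H_t,\qquad H_{t+1}=H_t+\Gamma_t/\tau_t.$$
Then $\Gamma_{t+1}=(1-1/\tau_t)\Gamma_t+\phi_{t+1}\phi_{t+1}'$, so by induction
$$0\preceq\Gamma_t\preceq\tau_tI,\qquad0\preceq H_t\preceq H_{t+1}\preceq G_t,\qquad \Gamma_t\preceq G_t.$$
The Lyapunov function is
$$W_t(r)=\|r\|^2+\mu_t\,r'H_tr.$$

We fix $t\ge t_0$, drop this subscript, and first consider a step with $f=0$. Let
$$x=Xr,\qquad d=-Nx+(\phi_{t+1}'r)w,\qquad\Delta=\gamma B^{-1}X'd,\qquad W=W_t(r).$$
Our hypotheses give $\mu\le1$ and $\mu\le C\varepsilon$. We also have $\mu\tau=\sqrt{\delta/\tau}=\varepsilon^{1/3}\le1$, and $\gamma=2\mu\sqrt\varepsilon/\beta$. Therefore
$$\mu\|x\|^2\le\mu\,r'Hr+\varepsilon^{1/3}\|r\|^2\le W.\tag{4.5}$$
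It follows that $\|d\|\le C\sqrt{W/\mu}$. By Eqs. (4.3) and (4.4),
$$\|\Delta\|^2\le C\mu^2W,\qquad\|X\Delta\|\le C\gamma\sqrt{W/\mu}.$$

Let $l=2\sqrt\delta\,\|XB^{-1}r\|\le\|r\|$. The term $aI$ in Eq. (4.2) contributes $-2\gamma a\,r'B^{-1}Gr\le0$ to $2r'\Delta$. Hence
$$2r'\Delta\le2\mu^{3/2}l\,\|x\|+C\mu^{3/2}\|r\|^2\le\mu l^2+\mu^2\|x\|^2+C\mu^{3/2}W.$$
Since $0\preceq H_{t+1}\preceq G$, we also have
$$(r+\Delta)'H_{t+1}(r+\Delta)\le r'H_{t+1}r+2\|x\|\|X\Delta\|+\|X\Delta\|^2\le r'Hr+\frac{r'\Gamma r}{\tau}+\frac{C\gamma W}{\mu}.$$
We combine these estimates, using $\mu_{t+1}\le\mu$, and obtain
$$W_{t+1}(r+\Delta)\le W+\mu\Big(l^2+\frac{r'\Gamma r}\tau+\mu\|x\|^2\Big)+C\mu\sqrt\varepsilon\,W.$$
By Lemma 4.1, $l^2+r'\Gamma r/\tau\le(1+2\varepsilon^{1/3})\|r\|^2$. With the first inequality in Eq. (4.5), this yields
$$W_{t+1}(r+\Delta)\le\big(1+\mu+C\mu\varepsilon^{1/3}\big)W.$$

The costs add $\gamma B^{-1}X'f$ to the step. By Eq. (4.3), the value of $W_{t+1}$ at this vector is at most $C(t+1)$. Since $\sqrt{W_{t+1}}$ is a norm,
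$$\sqrt{W_{t+1}(r_{t+1})}\le e^{\mu_t(1+C\varepsilon_t^{1/3})/2}\sqrt{W_t(r_t)}+C\sqrt{t+1}.$$
Finally, Eqs. (4.1) and (4.3), applied $t_0$ times, bound $W_{t_0}(r_{t_0})$ independently of the problem and the trajectory. The result follows by iteration. **Q.E.D.**

**Proof of Proposition 2.1(a) and of the upper bound in Proposition 3.1(a):** By Eq. (2.3),
$$\|\Phi(r_T-r^*)\|_D\le\|r_T\|+C.$$
Under Assumption 2.2, we have $\varepsilon_t\to0$ and $\gamma_t^{-2/3}=o(t)$. The latter relation implies that
$$S_T/\log T\to\infty,\tag{4.6}$$
so Lemma 4.2 gives Proposition 2.1(a). For a constant stepsize, we apply the lemma with $t_0=0$ and $\varepsilon_t=(\beta\delta\gamma/2)^{2/3}$. **Q.E.D.**

## 5. PROOF OF THE LOWER BOUNDS

The proof has three steps. We first construct a feature sequence that consists of stages, and we show that each stage acts on the weights approximately as a shear. We then show that these shears compound at the rate given by Lemma 4.2. Finally, we embed the sequence in a Markov chain. Until the last step, the costs are zero.

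### 5.1 The Feature Sequence

Fix $\eta\in(0,1/2)$, and let $p=\sqrt\eta$ and $q=\sqrt{1-\eta}$. Set $p_0=1$ and $p_j=p$ for $j\ge1$. In this section, constants may also depend on $\eta$. The notation $O(\zeta)$ stands for a term of norm at most $C\zeta$.

Let $e_0,\dots,e_{K-1}$ be the coordinate vectors of $\Re^K$. Define unit vectors $h_j$ and $v_j$, $0\le j\le K-2$, by
$$h_0=e_0,\quad h_j=qh_{j-1}+pe_j;\qquad\qquad v_{K-2}=e_{K-1},\quad v_{j-1}=pe_j+qv_j.$$
Let $Q_j$ be the orthogonal projection that sets the coordinates $0,\dots,j$ to zero. Then
$$Q_jh_i=0,\qquad Q_jv_i=q^{j-i}v_j,\qquad\forall\ i\le j.\tag{5.1}$$
The matrix with columns $h_i$ and the matrix with columns $v_i$ have nonnegative entries, with row and column sums at most $1/(1-q)$. Their norms are therefore at most $1/(1-q)$. Moreover, $e_i=(h_i-qh_{i-1})/p$ for $i\ge1$. Hence, uniformly in $K$ and $j$,
$$\sum_i\big((h_i'r)^2+(v_i'r)^2\big)\le C\|r\|^2,\qquad\|(I-Q_j)r\|^2\le C\sum_{i\le j}(h_i'r)^2.\tag{5.2}$$

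Let $\zeta\in(0,\eta/2)$ be a small tolerance, and let $k=\lceil\zeta^{-2}\rceil$. Starting at a time $t_0$, we divide time into stages. Stage $j$ consists of the times $t_j\le t<t_{j+1}=t_j+\ell_j$. We require that each $\ell_j$ be a multiple of $2k$, and that
$$\ell_0\ge\delta k^2/\zeta^2,\qquad\ell_j\le\ell_{j+1}\le(1+\zeta)\ell_j,\qquad|\mu_t\ell_j-\eta|\le\zeta\quad\text{for $t$ in stage $j$}.\tag{5.3}$$

Each stage is divided into runs of $k$ consecutive times. Let $\chi_m$ be $+1$ and $-1$ on alternate runs, and define signs by $\sigma_{t_0}=1$ and $\sigma_{m+1}=\chi_m\sigma_m$. We set $\phi_m=0$ for $m<t_0$. For $m$ in stage $j$, we use the unit vector
$$\phi_m=\sigma_m\Big(\sqrt{1-\omega_j^2}\;h_j+\chi_m\omega_jv_j\Big),\qquad\omega_j=p_j\sqrt{\delta/\ell_j}.\tag{5.4}$$
The times before $t_0$ contribute nothing to $A_t$ or $B_t$, so we delete the corresponding rows of $X_t$. We also define
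$$y_j=\sum_{i<j}p_iq^{j-i}h_i,$$
and note that $\|y_j\|\le C$.

**Lemma 5.1:** Let Eq. (5.3) hold. For $t$ in stage $j$, let $s=(t-t_j+1)/\ell_j$. Then $\gamma_tB_t^{-1}A_t=F_t+E_t$, where
$$F_t=\frac{2p^3}{\ell_j}\cdot\frac{v_j\,(y_j+sp_jh_j)'}{2-p_j^2(1-s)},\qquad\sum_{t\text{ in stage }j}\|E_t\|\le C\zeta.$$

**Proof:** We drop the subscript $t$, and write $\ell=\ell_j$, $Q=Q_j$, and $L=\sqrt{\ell/\delta}$. By Eq. (5.3), $L\ge k/\zeta$. Let $n_i$ be the number of times $m\le t$ in stage $i$, so that $n_i=\ell_i$ for $i<j$, and $n_j=s\ell$.

Let $Y$ and $Z$ be the matrices whose $m$th rows are $\sigma_mh_i'$ and $\chi_m\sigma_mh_i'$, respectively, where $i$ is the stage of $m$. Since $n_i\omega_i^2\le\delta$, Eq. (5.2) gives $\|X-Y\|\le C\sqrt\delta$.

We first remove the operator $U$. We have
$$(I-\theta S)(UY+Z)=(\theta I-S)Y+(I-\theta S)Z.$$
If $m<t$ and the times $m$, $m+1$ are in the same run, then row $m$ of the right-hand side is
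$$(\theta-\chi_m+\chi_m-\theta\chi_m^2)\,\sigma_mh_i'=0.$$
Stage $i$ has at most $\ell/k$ other rows, and each is a combination of $h_i'$ and $h_{i+1}'$ with coefficients bounded by 2. Thus, by Eq. (5.2), $\|UY+Z\|\le C\sqrt{\ell/k}$. Equations (4.1)-(4.3) now give
$$\|B^{-1}A-\beta B^{-1}X'Z\|\le C\big(1+L/\sqrt k\big)\le C\zeta L.\tag{5.5}$$

The signs $\chi_m$ sum to zero over a complete stage, and to at most $k$ in absolute value over an initial part of a stage. By Eq. (5.4), it follows that
$$\|X'Z-V\|\le k,\qquad\text{where}\quad V=\sum_{i\le j}n_i\omega_iv_ih_i',\quad\|V\|\le C\sqrt{\delta\ell}.\tag{5.6}$$
For the same reason,
$$B=\delta I+\sum_{i\le j}n_i\big((1-\omega_i^2)h_ih_i'+\omega_i^2v_iv_i'\big)+\xi\,(h_jv_j'+v_jh_j'),$$
for a scalar $\xi$ with $|\xi|\le k\omega_j\le\zeta$.

We next approximate $B^{-1}$. By Eq. (5.2), $\|QB(I-Q)\|\le C\delta$. By Eq. (5.1) and the identity $\sum_{i\le j}p_i^2q^{2(j-i)}=1$,
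$$QBQ=\delta Q+\delta\big(1-p_j^2(1-s)\big)v_jv_j'.\tag{5.7}$$
Let $\bar B$ be the pseudoinverse of $QBQ$, so that $\|\bar B\|\le1/\delta$. Let $n_*=\min\{\ell_0,n_j\}$. By Eq. (5.2), for every $r$,
$$\|(I-Q)r\|\le Cn_*^{-1/2}\|Yr\|\le Cn_*^{-1/2}\big(\|Xr\|+\sqrt\delta\,\|r\|\big).$$
With Eq. (4.3), this yields $\|(I-Q)B^{-1}\|\le C/\sqrt{\delta n_*}$. Multiplying the identity $Q=QBB^{-1}$ on the left by $\bar B$, we obtain
$$B^{-1}-\bar B=\big(I-\bar BQB(I-Q)\big)(I-Q)B^{-1}.$$
Hence $\|B^{-1}-\bar B\|\le C/\sqrt{\delta n_*}$. Together with Eqs. (5.5) and (5.6), this implies that
$$\|B^{-1}A-\beta\bar BV\|\le CL\big(\zeta+\sqrt{\delta/n_j}\big).\tag{5.8}$$

By Eqs. (5.1) and (5.7),
$$\bar BV=\frac{L}{2-p_j^2(1-s)}\;v_j\Big(\sum_{i<j}\sqrt{\ell_i/\ell}\;p_iq^{j-i}h_i+sp_jh_j\Big)'.$$
Equation (5.3) gives $0\le1-\sqrt{\ell_i/\ell}\le(j-i)\zeta$, so the sum over $i<j$ equals $y_j+O(\zeta)$. By Eqs. (4.4) and (5.3),
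$$\gamma_t\beta L=\frac{2(\mu_t\ell)^{3/2}}\ell=\frac{2p^3+O(\zeta)}\ell.$$
Multiplying Eq. (5.8) by $\gamma_t$, we conclude that
$$\|E_t\|\le\frac C\ell\big(\zeta+\sqrt{\delta/n_j}\big).$$
The sum of these bounds over $n_j=1,\dots,\ell$ is at most $C(\zeta+1/L)\le C\zeta$. **Q.E.D.**

### 5.2 Growth over Many Stages

**Lemma 5.2:** For every $\epsilon\in(0,1)$, there are $\eta$, $\zeta$, and $c>0$, depending only on $\epsilon,\alpha,\lambda$, and $\min\{\delta,1\}$, with the following property. Let Eq. (5.3) hold, and let $T$ lie in stage $K-2\ge1$. Then the iteration with zero costs and $r_0=e_0$ satisfies
$$\|r_T\|\ge c\exp\Big(\frac{1-\epsilon}2\sum_{t=t_0}^{T-1}\mu_t\Big).$$

**Proof:** The idea is to reduce the iteration to a perturbed three-dimensional positive system.

The vector $v_j$ is orthogonal to $y_j$ and $h_j$, so the product of any two matrices $F_t$ from the same stage is zero. Also, $\sum\|F_t\|\le C$ over a stage. By Lemma 5.1, the product of the matrices $I+F_t+E_t$ over any initial part of a stage is therefore
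$$I+\sum F_t+O(\zeta).$$
The matrix $I+\sum F_t$ has the bounded inverse $I-\sum F_t$. Writing $r^j=r_{t_j}$, we obtain, for small $\zeta$,
$$\|r_T\|\ge c\,\|r^{K-2}\|.\tag{5.9}$$

Over a complete stage, we replace the Riemann sums by integrals, at an error of $O(1/\ell_j)=O(\zeta)$. This gives $r^1=e_0+a_0v_0+O(\zeta)$ and
$$r^{j+1}=r^j+\big(a_1\,y_j'r^j+a_2\,h_j'r^j\big)v_j+O(\zeta)\|r^j\|,\qquad j\ge1,\tag{5.10}$$
where
$$a_0=\int_0^1\frac{2p^3s\,ds}{1+s}>0,\qquad a_1=\int_0^1\frac{2p^3\,ds}{2-\eta(1-s)}\ge p^3,\qquad a_2=\int_0^1\frac{2p^4s\,ds}{2-\eta(1-s)}>0.$$

Define
$$x_j=(h_j'r^j,\ y_j'r^j,\ v_j'r^j)',\qquad u_j=(Q_j-v_jv_j')r^j,\qquad R_j=\|r^j\|.$$
For $1\le j\le K-3$, we have
$$h_{j+1}=qh_j+pe_{j+1},\qquad y_{j+1}=qy_j+qp\,h_j,\qquad v_j=pe_{j+1}+qv_{j+1}.$$
Using these relations and $Q_jr^j=(v_j'r^j)v_j+u_j$ in Eq. (5.10), we obtain
$$\|x_{j+1}-Mx_j\|\le C(\|u_j\|+\zeta R_j),\qquad M=\begin{bmatrix}q+p^2a_2&p^2a_1&p^2\\ qp&q&0\\ qa_2&qa_1&q\end{bmatrix}.\tag{5.11}$$
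The projection $Q_{j+1}-v_{j+1}v_{j+1}'$ annihilates $v_j$ and the range of $I-Q_j$. Hence Eq. (5.10) also gives
$$\|u_{j+1}\|\le\|u_j\|+C\zeta R_j,\qquad R_{j+1}\le(1+C\zeta)R_j+C\|x_j\|.\tag{5.12}$$
The initial values satisfy
$$x_1=(q+p^2a_0,\ q,\ qa_0)'+O(\zeta),\qquad u_1=O(\zeta),\qquad R_1\le C.$$

The matrix $M$ is nonnegative and primitive. Entrywise, it dominates $qI$ plus the cyclic matrix with entries $p^2$, $qp$, and $qp^3$ in positions $(1,3)$, $(2,1)$, and $(3,2)$. Its Perron eigenvalue $\Lambda$ therefore satisfies
$$\Lambda\ge q+q^{2/3}p^2=\sqrt{1-\eta}+\eta(1-\eta)^{1/3}=1+\frac\eta2+O(\eta^2),$$
where the constant in the last term is absolute. We fix $\eta$ so small that $\log\Lambda>(1-\epsilon)\eta/2$. We then fix $\bar\Lambda<\Lambda$ that exceeds both $e^{(1-\epsilon)\eta/2}$ and the moduli of the other eigenvalues of $M$.

Let $\psi$ and $x^*$ be positive left and right Perron vectors with $\psi'x^*=1$. Write $x_j=m_jx^*+x_j^\perp$, where $m_j=\psi'x_j$. On the $M$-invariant plane $\{x\mid\psi'x=0\}$, choose a norm $|\cdot|$ in which $M$ has norm $\Lambda_1<\bar\Lambda$. We claim that for suitable $C_1,C_2$ and all small $\zeta$,
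$$m_j>0,\qquad|x_j^\perp|\le C_1m_j,\qquad R_j\le C_2m_j,\qquad\|u_j\|\le\sqrt\zeta\,m_j,\qquad 1\le j\le K-2.\tag{5.13}$$

For $j=1$, we have $m_1\ge c$, and Eq. (5.13) holds if $C_1,C_2$ are large and $\zeta$ is small. Suppose that it holds for some $j\le K-3$. Then Eqs. (5.11) and (5.12) give
$$\begin{aligned}
m_{j+1}&\ge\big(\Lambda-C\sqrt\zeta-CC_2\zeta\big)m_j,&\qquad|x_{j+1}^\perp|&\le\big(\Lambda_1C_1+C\sqrt\zeta+CC_2\zeta\big)m_j,\\
R_{j+1}&\le\big((1+C\zeta)C_2+C(1+C_1)\big)m_j,&\|u_{j+1}\|&\le\big(\sqrt\zeta+CC_2\zeta\big)m_j.
\end{aligned}$$
We fix $C_1$, and then take $C_2$ so large that $C_2+C(1+C_1)<\bar\Lambda C_2$, which is possible because $\bar\Lambda>1$. For all small $\zeta$, independently of $j$ and $K$, the first coefficient above is at least $\bar\Lambda$. The other three are at most $\bar\Lambda C_1$, $\bar\Lambda C_2$, and $\bar\Lambda\sqrt\zeta$, respectively. This proves Eq. (5.13) for $j+1$, and also shows that $m_{j+1}\ge\bar\Lambda m_j$.

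By Eq. (5.9), it follows that $\|r_T\|\ge c\bar\Lambda^{K-1}$. On the other hand, Eq. (5.3) gives
$$(K-2)(\eta-\zeta)\le\sum_{t=t_0}^{T-1}\mu_t\le(K-1)(\eta+\zeta).\tag{5.14}$$
We complete the proof by taking $\zeta$ so small that $\log\bar\Lambda\ge(1-\epsilon)(\eta+\zeta)/2$. **Q.E.D.**

### 5.3 The Markov Chain

**Proof of Proposition 2.1(b) and of the lower bound in Proposition 3.1(a):** We take $\eta$ and $\zeta$ from Lemma 5.2, applied with $\epsilon/2$, and set
$$\ell_j=2k\Big\lceil\frac{\eta}{2k\mu_{t_j}}\Big\rceil.$$
These lengths are nondecreasing, and $\eta\le\mu_{t_j}\ell_j\le\eta+2k\mu_{t_j}$.

Under Assumption 2.2, we have $\mu_t\to0$, and the increments of $1/\mu_t$ tend to zero. Consequently, as $t_0\to\infty$, we have $\ell_0\to\infty$, and $\mu_t/\mu_{t_j}\to1$ uniformly over $j$ and $t_j\le t\le t_{j+1}$. Thus Eq. (5.3) holds for some $t_0$ that does not depend on $T$.

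For a constant stepsize and $\delta\ge1$, we take $t_0=0$. Then $\ell_j/\delta\ge\eta/(\delta\mu)$ and $0\le\mu\ell_j-\eta\le2k\delta\mu$. Since $\delta\mu=(\beta\delta\gamma/2)^{2/3}$, Eq. (5.3) holds when $\delta\gamma$ is below a constant that depends only on $\epsilon,\alpha,\lambda$.

Given a large $T$, choose $K$ so that $T$ lies in stage $K-2$. By Eq. (5.14), $K\le C_\epsilon S_T$ for large $T$. Consider a chain with states $0,\dots,n-1$, where $n=T+1+K\le2T$. State $m\le T$ has the feature vector $\phi_m$ of Section 5.1. The last $K$ states have the feature vectors $e_0,\dots,e_{K-1}$.

The chain starts at state 0. From state $i$, it moves to 0 with probability $\varrho=T^{-2}$, and otherwise to $i+1$ modulo $n$. The costs are
$$g(i,j)=(\phi(i)-\alpha\phi(j))'\bar r,\qquad\bar r=-e_0/2.$$
This problem satisfies Assumption 2.1 and is noise-free, with $r^*=\bar r$. Its steady-state probabilities satisfy
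$$\pi(i)=\pi(0)(1-\varrho)^i\ge\frac{(1-\varrho)^n}n\ge\frac1{4T}.$$
Because of the last $K$ states, $\|\Phi r\|_D\ge\|r\|/(2\sqrt T)$ for all $r$.

The error $r_t-r^*$ follows the iteration with zero costs, starting from $e_0/2$. With probability $(1-\varrho)^T\ge1-1/T$, we have $i_t=t$ for all $t\le T$. On this event, Lemma 5.2 gives
$$\|\Phi(r_T-r^*)\|_D\ge\frac c{\sqrt T}\exp\big((1-\epsilon/2)(S_T-S_{t_0})\big).$$
In view of Eq. (4.6), this proves Proposition 2.1(b), and with part (a) it proves the limit in that proposition. For a constant stepsize, $S_T=\kappa\gamma^{2/3}T$, and we obtain the lower bound in Proposition 3.1(a). **Q.E.D.**

The result for the expected error does not require a special initial state, or a mixing time as large as $T$. If we draw $i_0$ from $\pi$ and use a general $\varrho\le1/2$, the lower bound above loses only a factor $T^{-O(1)}e^{-O(\varrho T)}$ in expectation. The chain has mixing time $O(1/\varrho)$, since every state jumps to 0 with probability at least $\varrho$. Thus the limit in Proposition 2.1 is unchanged for a stationary start and any $\varrho$ with $\varrho T=o(S_T)$. For $\gamma_t=\gamma/(t+1)$, a mixing time of $O(T^{2/3}\log T)$ suffices, although the large error is then guaranteed only on an event of small probability.

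## 6. PROOFS OF THE STABILITY RESULTS

For both methods, $r_t-\bar r$ follows the original iteration with the costs $g(i,j)+(\alpha\phi(j)-\phi(i))'\bar r$. We may therefore assume that $\bar r=0$ and $|g(i,j)|\le\bar g$.

**Proof of Proposition 3.1(b):** The idea is that, when $\delta\gamma$ is large, each new sample is fitted before the weights can move appreciably. Let $R=\max_{t\le T}\|r_t\|$. The desired bound is nondecreasing in $T$, so we may assume that $\|r_T\|=R$. Define
$$x_t=X_tr_t,\qquad V_t=r_t'B_tr_t,\qquad\xi_t=\phi_{t+1}'r_t,\qquad\tilde\xi_t=\phi_{t+1}'r_{t+1},$$
and
$$Y=\sum_{t<T}\|x_t\|^2,\qquad\Xi=\sum_{t<T}(\xi_t^2+\tilde\xi_t^2).$$

Let $d_t=-Nx_t+\xi_tw+f$, and let $\hat r_t=r_t+B_t^{-1}X_t'd_t$. The vector $(\sqrt\delta\,\hat r_t,\,X_t\hat r_t)$ is the orthogonal projection of $(\sqrt\delta\,r_t,\,x_t+d_t)$ on the subspace $\{(\sqrt\delta\,r,\,X_tr)\mid r\in\Re^K\}$. By Eq. (4.2), $\|I-N\|\le1-\nu$, where $\nu=a-\beta=(1-\alpha)/(1-\theta)$. Hence
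$$\hat r_t'B_t\hat r_t\le\delta\|r_t\|^2+\|x_t+d_t\|^2\le\delta\|r_t\|^2+(1-\nu)\|x_t\|^2+\frac{\|\xi_tw+f\|^2}\nu.$$
Since $r_{t+1}=(1-\gamma)r_t+\gamma\hat r_t$, convexity gives
$$V_{t+1}\le V_t-\gamma\nu\|x_t\|^2+C\gamma\big(\xi_t^2+(t+1)\bar g^2\big)+\tilde\xi_t^2.$$
Summing over $t<T$, we obtain, for some $C_1\ge1$,
$$\delta R^2+\gamma\nu Y\le(\delta+1)\|r_0\|^2+C_1\Xi+C_1\gamma T^2\bar g^2.\tag{6.1}$$

We next bound $\Xi$. Let $\Delta_t=r_{t+1}-r_t$. By Eq. (4.3),
$$\sum_{t<T}\|\Delta_t\|^2\le\frac{C\gamma^2}\delta\big(Y+\Xi+T^2\bar g^2\big).$$
Let $\tau$ be a positive integer. If $t<s\le t+\tau<T$, then
$$\xi_t^2+\tilde\xi_t^2\le4(\phi_{t+1}'r_s)^2+4\tau\sum_{m=t}^{t+\tau-1}\|\Delta_m\|^2.$$
We average over $s$ and sum over $t$, using $\sum_{t<s}(\phi_{t+1}'r_s)^2\le\|x_s\|^2$. At most $\tau$ values of $t$ remain, and each contributes at most $2R^2$. After increasing $C_1$ if necessary, we have
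$$\Xi\le\frac{4Y}\tau+\frac{C_1\tau^2\gamma^2}\delta\big(Y+\Xi+T^2\bar g^2\big)+2\tau R^2.\tag{6.2}$$

Set $\Theta=10C_1/\nu$, $\tau=\lceil\Theta/\gamma\rceil$, and $C^*=4C_1\Theta^3$. If $\delta\gamma\ge C^*$, then
$$\frac{C_1\tau^2\gamma^2}\delta\le\frac\gamma\Theta\le\frac12,\qquad\tau\le\frac\delta{8C_1}.$$
Equation (6.2) then yields
$$C_1\Xi\le\gamma\nu Y+C_1\gamma T^2\bar g^2+\delta R^2/2.$$
Substituting in Eq. (6.1) and using $\gamma\le1\le\delta$, we obtain $R^2\le4\|r_0\|^2+4C_1T^2\bar g^2$. The bound on $\mathcal E_T$ follows by taking $\bar r=0$ and using Eq. (2.3). **Q.E.D.**

**Proof of Proposition 3.2:** In this proof, constants depend only on $\alpha$, $\lambda$, and the stepsizes. We have $\|z_t\|\le C$ and $\phi_t=z_t-\theta z_{t-1}$, where $z_{-1}=0$. Let
$$\Omega_t=\alpha z_tz_t'-\theta z_{t-1}z_{t-1}'.$$
For a fixed $r$, write $s_t=z_t'r$. Then
$$\begin{aligned}2r'z_t(\alpha\phi_{t+1}-\phi_t)'r&=2s_t\big(\alpha s_{t+1}-(1+\alpha\theta)s_t+\theta s_{t-1}\big)\\&\le r'(\Omega_{t+1}-\Omega_t)r-2(1-\alpha)(1-\theta)s_t^2.\end{aligned}$$
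Let $W_t(r)=\|r\|^2-\gamma_tr'\Omega_tr$. From some time on, which does not depend on the problem, $W_t(r)$ lies between $\|r\|^2/2$ and $2\|r\|^2$.

A step with zero cost, from $r$ to $r^+$, satisfies $\|r^+-r\|\le C\gamma_t\|r\|$. With the preceding inequality, this gives, from that time on,
$$W_{t+1}(r^+)\le\big(1+C(\gamma_t^2+\gamma_t-\gamma_{t+1})\big)W_t(r).$$
The product of these factors over all $t$ is finite. The cost adds at most $C\gamma_t\bar g$ to $\sqrt{W_{t+1}}$. Each of the finitely many earlier steps satisfies $\|r_{t+1}\|\le C(\|r_t\|+\gamma_t\bar g)$, and the result follows. **Q.E.D.**
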